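# The Critical Radius for Estimating a Density With Logarithm in a Besov Ball

Claude

*Autonomous unpublished manuscript*

***Abstract*—Penalized likelihood on exponential models of piecewise polynomials estimates a density $s$ on $[0,1]$ at the squared Hellinger rate $n^{-2\alpha/(2\alpha+1)}$ when $\log s\in\mathcal B_{\alpha,l,\infty}$ with $2\le l<\infty$ and $\alpha>1/l$. We determine how far the last condition can be relaxed, for the Besov seminorm defined by first differences. If $\alpha<1/l$, no ball admits a uniformly consistent estimator. If $\alpha=1/l$, the usual rate holds on balls of radius less than $R_l=(\Gamma(l+1)\zeta(l))^{1/l}$, while on the ball of radius $R_l$ every estimator can converge arbitrarily slowly. We find the minimax risk up to constants, uniformly as the radius increases to $R_l$. Maximum-likelihood estimators of bounded degree on regular partitions, however they are selected, lose the optimal rate earlier, exactly at the radius $(1-2/l)R_l$.**

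***Index Terms*—Besov spaces, density estimation, exponential families, Hellinger distance, minimax lower bounds, model selection.**

## I. INTRODUCTION

Suppose that $X_1,\dots,X_n$ are drawn independently from a distribution $P$ with positive density $s$ on $[0,1]$. Castellan [1] estimates $s$ by selecting, with an Akaike-type penalty, a maximum-likelihood estimator whose logarithm is a piecewise polynomial. Proposition 2.1 of that paper gives the squared Hellinger rate $n^{-2\alpha/(2\alpha+1)}$ for regular partitions and degrees at most $r$, provided that $\log s\in\mathcal B_{\alpha,l,\infty}$, $l\ge2$ and $1/l<\alpha<r+1$. The condition $\alpha>1/l$ makes $\log s$ bounded, and the proof depends on this throughout. We ask whether the conclusion does.

Bounded log-densities are the standard setting for such estimators. They appear in Barron and Sheu [2], Stone [3], Koo and Kim [4], Yang and Barron [5], and the recent Bayesian work of Dolera, Favaro and Giordano [6]. Lower smoothness has been studied when the assumption bears on $s$ itself, for instance by Akakpo [7] and by Goldenshluger and Lepski [8]. Those results do not transfer, because the exponential of an unbounded function need not inherit its smoothness. To our knowledge, the minimax risk over Besov balls of log-densities has not been determined for $\alpha\le1/l$.

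We show that at $\alpha=1/l$ the answer is decided by the radius of the ball, which ordinarily affects only constants. There are two explicit thresholds, one for all estimators and a smaller one for maximum likelihood on regular partitions. The main tool is a monotonicity formula. It shows that a suitable average of $\log(xs(x))$ decreases as $x\downarrow0$, and that its decrements control the oscillations of this function on the whole interval.

The analysis is related to the exponential integrability theorems of John and Nirenberg [9] and Moser [10]. Their fractional versions [11], [12] concern the smaller space $\mathcal B_{1/l,l,l}$, where $e^f$ is integrable whatever the norm of $f$. We also use the adaptive splitting of Birman and Solomyak [13], the geometric blocks used by Birgé [14] for monotone densities, and Assouad's method [15]. Arbitrarily slow convergence, for other classes of densities, goes back to Devroye [16].

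## II. STATISTICAL FRAMEWORK AND RESULTS

### A. Besov Balls of Log-Densities

Fix $2\le l<\infty$. For $f\in\mathbb L_l(0,1)$ and $0<\alpha<1$, we use the seminorm of DeVore and Lorentz [17],

$$|f|_{\alpha,l}=\sup_{0<\delta<1}\delta^{-\alpha}\Big(\int_0^{1-\delta}|f(x+\delta)-f(x)|^l\,dx\Big)^{1/l}.\tag{1}$$

Let $\mathcal S(\alpha,R)$ be the set of densities with $|\log s|_{\alpha,l}\le R$. Put $\lambda(v)=\log(1+1/v)$ and

$$A=\int_0^\infty\lambda(v)^l\,dv=\int_0^\infty\frac{l\,w^{l-1}}{e^w-1}\,dw=\Gamma(l+1)\zeta(l),\qquad R_l=A^{1/l}.\tag{2}$$

For example, $R_2=\pi/\sqrt3$. We write $\mathcal S_\gamma=\mathcal S(1/l,\gamma R_l)$, and $T=1/(1-\gamma)$ when $\gamma<1$.

The loss is $h^2(s,t)=\frac12\int(\sqrt s-\sqrt t)^2$. It satisfies $2h^2(s,t)\le K(s,t)=\int s\log(s/t)$. The minimax risk is

$$\mathcal R_n(\mathcal S)=\inf_{\hat s}\sup_{s\in\mathcal S}\mathbf E_s[h^2(s,\hat s)].$$

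At $\alpha=1/l$, the usual exponent $2\alpha/(2\alpha+1)$ equals $2/(l+2)$.

### B. A Penalized Maximum-Likelihood Estimator

Let $m$ be a finite partition, with a positive probability density $\pi_I$ given on each cell $I$. The maximum-likelihood estimator among mixtures of the $\pi_I$ is $\hat s_m=\sum_{I\in m}P_n(I)\pi_I$, where $P_n$ is the empirical measure. Given a finite family of partitions, the penalized estimator is $\hat s_{\hat m}$, where $\hat m$ minimizes

$$-P_n(\log\hat s_m)+c_{\rm pen}|m|/n.$$

Our partitions come from a binary tree. The root $[0,1]$ splits at $1/2$, and the right subtree is the mirror image of the left one. To describe the left one, set $W_j=[2^{-j-1},2^{-j})$.

- For $k\ge0$, the *end node* $U_k=[0,2^{-2^k})$ splits into $U_{k+1}$ and the *block* $\bigcup_{2^k\le j<2^{k+1}}W_j$.
- A union of $2^d\ge2$ consecutive intervals $W_j$ splits into two unions of $2^{d-1}$ consecutive ones.
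- Each $W_j$, and each of its dyadic subintervals, splits at its midpoint.

We take $\pi_I$ uniform on the root and on end nodes, and proportional to $1/\min(x,1-x)$ on all other nodes. Let $\tilde s$ be the penalized estimator with $c_{\rm pen}=8$ over the partitions of $[0,1]$ into at most $n$ nodes. It depends on neither $l$ nor $\gamma$.

### C. The Main Theorem

**Theorem 2.1:** Let $2\le l<\infty$.

1) Fix $0<\gamma_0\le1/2$. For $n\ge2$ and $\gamma_0\le\gamma<1$, set

$$\varphi_n(\gamma)=\min\Big\{1,\ \Big(\frac{T\wedge\log n}{n}\Big)^{2/(l+2)}+\Big(\frac{\log T}{n}\Big)^{2/3}\Big\}.\tag{3}$$

There are $c,C>0$, depending only on $l$ and $\gamma_0$, such that

$$c\,\varphi_n(\gamma)\le\mathcal R_n(\mathcal S_\gamma)\le\sup_{s\in\mathcal S_\gamma}\mathbf E_s[h^2(s,\tilde s)]\le C\varphi_n(\gamma).$$

2) If $\gamma\ge1$, then $\inf_n\mathcal R_n(\mathcal S_\gamma)>0$. Moreover, for every sequence of estimators $\hat s_n$ and every positive sequence $\eta_n\to0$, some fixed $s\in\mathcal S_1$ satisfies

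$$\limsup_{n\to\infty}\eta_n^{-1}\,\mathbf E_s[h^2(s,\hat s_n)]=\infty.$$

3) If $0<\alpha<1/l$, then $\inf_n\mathcal R_n(\mathcal S(\alpha,R))>0$ for every $R>0$.

*Remark 1:* Part 2 shows that [1, Proposition 2.1] becomes false at $\alpha=1/l$, whatever estimator and whatever rate are substituted. Part 1 restores the usual rate on every ball of radius less than $R_l$. The minimax exponent therefore jumps from $2/(l+2)$ to $0$.

*Remark 2:* The transition is exponentially narrow. For $\gamma_n\uparrow1$, the minimax risk tends to zero if and only if $1-\gamma_n=e^{-o(n)}$. The exponent $2/3$ in (3) is the one known for monotone densities. It appears because the constraint forces $xs(x)$ to be nearly monotone close to $0$.

*Remark 3:* The numerical value of $R_l$ refers to (1). An equivalent seminorm may have a different threshold.

### D. Application to Regular Partitions

Fix an integer $r\ge0$. Following [1], let $\mathfrak m$ consist of a partition into equal intervals and a degree $r_I\le r$ for each interval. Let $\hat s_{\mathfrak m}$ maximize the likelihood among densities whose logarithm is a piecewise polynomial of this type. It is replaced by $1$ if some interval contains too few observations for the maximum to exist. For $0<\gamma<1$, define

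$$v_n=\begin{cases}n^{-2/(l+2)},&\gamma<1-2/l,\\ n^{-2/(l+2)}(\log n)^{(l-2)/(l+2)},&\gamma=1-2/l,\\ n^{-(1-\gamma)/(2-\gamma)},&\gamma>1-2/l.\end{cases}\tag{4}$$

**Theorem 2.2:** Fix $2\le l<\infty$, $0<\gamma<1$ and $r\ge0$. Every data-driven choice $\hat{\mathfrak m}$ satisfies

$$\liminf_{n\to\infty}v_n^{-1}\sup_{s\in\mathcal S_\gamma}\mathbf E_s[h^2(s,\hat s_{\hat{\mathfrak m}})]>0.$$

For $\gamma>1-2/l$, this already holds at the single density $(1-\gamma)x^{-\gamma}$. Conversely, the penalized regular histogram with at most $n$ bins and any fixed $c_{\rm pen}>1$ has maximal risk $O(v_n)$ over $\mathcal S_\gamma$.

Regular partitions thus attain the minimax rate exactly when $\gamma<1-2/l$. For $l=2$, they lose a power of $n$ at every radius in $(0,R_2)$.

## III. PROOF OF THE MAIN RESULTS

The positive constants $c,C$ may change from line to line. They, and the constants implicit in $\asymp$, depend only on $l$ and $\gamma_0$ unless stated otherwise.

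### A. Structure of the Densities and Local Approximation

For an interval $I$, let $|I|$ be its length, $f_I$ the mean of $f$ on $I$, and $\|\cdot\|_{q,I}$ the $\mathbb L_q$ norm for the uniform probability on $I$. Put $o_q(f,I)=\|f-f_I\|_{q,I}$. Let $\mathcal D_j$ be the set of dyadic intervals of length $2^{-j}$. A dyadic interval is *inner* if it lies in some $W_j$, $j\ge1$, or in the mirror image of one.

Let $s\in\mathcal S_\gamma$ with $\gamma_0\le\gamma<1$, and set

$$f=\log s,\qquad g(x)=f(x)+\log x,\qquad p=2^{1/(2l)}/\gamma,\qquad q=8l.$$

Note that $1-1/p\ge2/q$. The following result is proved in Appendices I and II.

**Proposition 3.1:** a) We have $\sum_{I\in\mathcal D_j}o_q(f,I)^l\le C$ for every $j$, and $\|e^{f-f_I}\|_{p,I}\le C$ for every inner $I$.

b) There are real numbers $u_j$ and $0\le B_j\le C$ such that, for $1\le j\le j'$,

$$P(W_j)\asymp e^{u_j},\qquad u_j-u_{j+1}\ge(\log2)/T,\tag{5}$$

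$$\sum_{I\in\mathcal D_j}o_q(g,I)^l\le CB_j,\qquad\|g-u_j\|_{q,W_j}^l\le CB_j,\tag{6}$$

$$B_j+\dots+B_{j'}\le C(1+u_j-u_{j'}).\tag{7}$$

*1) Masses:* By a) and Jensen's inequality, every inner $I$ satisfies

$$P(I)\asymp|I|e^{f_I},\qquad\|s\|_{p,I}\le CP(I)/|I|.\tag{8}$$

Each half of $I$ therefore carries a fraction between $c$ and $1-c$ of $P(I)$. We also have $\|e^{g-u_j}\|_{p,W_j}\le C$.

By (5), $\sum_{j\ge1}e^{u_j}\le C$ and $\sum_{j\ge J}e^{u_j}\le C2^{-J/T}$. If $Y\subset[0,1/2)$ has Lebesgue measure $|Y|$, Hölder's inequality on the $W_j$ with $j<J$ then gives

$$P(Y)\le C2^{-J/T}+C(2^J|Y|)^{1-1/p}.$$

Taking $2^J\asymp|Y|^{-1/2}$, we obtain

$$P(Y)\le C|Y|^{1/(qT)}.\tag{9}$$

*2) Local errors:* Define $K_I=\int_Is\log\big(s/(P(I)\pi_I)\big)$. For every positive multiple $t$ of $\pi_I$,

$$K_I\le\int_It\,\psi\big(\log(s/t)\big),\qquad\psi(z)=ze^z-e^z+1,\tag{10}$$

because the right side is smallest at $t=P(I)\pi_I$. Here $\psi(z)\le z^2\max(1,e^z)$, and $\psi\le1$ on $(-\infty,0]$.

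For inner $I\subset[0,1/2)$, take $t=e^{g_I}/x$ or $t=e^{f_I}$. Hölder's inequality gives

$$K_I\le CP(I)\,o_q(g,I)^2\ \text{ if }\pi_I\propto1/x,\qquad K_I\le CP(I)\,o_q(f,I)^2\ \text{ if }\pi_I\text{ is uniform}.\tag{11}$$

For $I=[0,2^{-J})$ with uniform $\pi_I$, take $t=2^Je^{u_J}$. On $W_j$, $j\ge J$, we have $\log(s/t)\le|g-u_j|+j-J+1$. Since $\int_{W_j}s|g-u_j|\le CP(W_j)$,

$$K_{[0,2^{-J})}\le C\sum_{j\ge J}(1+j-J)2^{-j/T}\le CT^22^{-J/T}.\tag{12}$$

Finally, call a node $I=W_{j_1}\cup\dots\cup W_{j_2}$ a *band*, and put

$$M(I)=(j_2-j_1+1)e^{u_{j_1}},\qquad\Delta(I)=1\wedge(u_{j_1}-u_{j_2}).$$

Take $t=e^{u_{j_1}}/x$ in (10). Since $g-u_{j_1}\le g-u_j$, the mean of $\psi(g-u_{j_1})$ over $W_j$ is bounded both by $C$ and by $C\big(B_j^{2/l}+(u_{j_1}-u_j)^2\big)$. Using the first bound when $u_{j_1}-u_j>1$, and the second otherwise, gives

$$K_I\le CM(I)\Delta(I)^2+C\sum_{j=j_1}^{j_2}e^{u_j}B_j^{2/l}.\tag{13}$$

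### B. Proof of Theorem 2.1: Upper Bound

Set

$$V=T\wedge\log n,\quad D=\big\lceil V^{2/(l+2)}n^{l/(l+2)}\big\rceil,\quad\Lambda=\log(nT),\quad D'=\Lambda^{2/3}n^{1/3}.$$

We may assume $n\ge3$ and $\Lambda\le n$, since otherwise $\varphi_n(\gamma)\ge c$. Then $\Lambda\le D'$ and $(D+D')/n\le C\varphi_n(\gamma)$.

By Lemma 3.1 in Appendix III, it suffices to find a partition $m$ from the tree with

$$|m|\le C(D+D'),\qquad\sum_{I\in m}K_I\le C(D+D')/n.$$

If this partition has more than $n$ cells, the desired bound follows from $h^2\le1$. By symmetry, we treat only $[0,1/2)$.

*1) The end node:* Let $k_0$ be the least integer with $2^{k_0}\ge T\log_2(nT^2)$. Split $U_0,\dots,U_{k_0-1}$. This creates $k_0\le C\Lambda$ blocks, and (12) gives $K_{U_{k_0}}\le C/n$.

*2) The bands:* Starting from these blocks, split a band with $j_1<j_2$ whenever $j_1\le D$ or $M\Delta^2>1/n$. The first condition causes at most $2D$ splits. We now count the bands that satisfy the second.

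A band $d$ generations below the $k$th block has $M\le2^{k-d}e^{u_{2^k}}$. Hence the number of bands with $M>1/D'$ is at most

$$2D'\sum_k2^ke^{u_{2^k}}\le4D'\sum_je^{u_j}\le CD'.$$

For $i\ge0$, the bands with $2^{-i-1}<D'M\le2^{-i}$ are disjoint, because each split at least halves $M$. Those among them with $M\Delta^2>1/n$ satisfy

$$\Delta>(2^iD'/n)^{1/2},\qquad u_{j_1}\ge-\log(n2^{k_0})\ge-C\Lambda.$$

The corresponding intervals $(u_{j_1}-\Delta,u_{j_1}]$ are disjoint and lie in $[-C\Lambda-1,C]$. There are thus at most $C\Lambda\big(n/(2^iD')\big)^{1/2}$ such bands. The sum over $i$ is at most $CD'$.

This step leaves at most $C(D+D')$ bands. Each is either a single $W_j$ with $j\le D$, or has $j_1>D$ and $M\Delta^2\le1/n$. By (13), the total error of the latter is at most

$$C(D+D')/n+C\sum_{j>D}e^{u_j}B_j^{2/l}.$$

Group the indices $j>D$ by the integer part of $u_D-u_j$, and apply (7) to each group. This gives $\sum_{j>D}e^{u_j}B_j\le Ce^{u_D}\le C/D$. By Hölder's inequality, the sum in the last display is at most $CD^{-2/l}\le CD/n$.

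*3) The inner intervals:* Inside the remaining $W_j$, $j\le D$, split a node whenever $K_I>1/n$. Let $\mathcal N$ be the set of all inner $I\subset[0,1/2)$ with $K_I>1/n$. It is enough to prove $|\mathcal N|\le CD$. This step then ends with at most $CD$ cells, each of error at most $1/n$.

For $i\in\mathbb Z$, let $\mathcal L_i$ be the set of inner $I\subset[0,1/2)$ with $2^{-i-1}<DP(I)\le2^{-i}$. Masses decrease geometrically along nested inner intervals, so each point belongs to at most $C$ members of $\mathcal L_i$. A subfamily of $\mathcal L_i$ with union $Y$ consequently has at most $C2^iD\,P(Y)$ members. In particular, the families with $i<0$ have at most $CD$ members altogether.

Let $i\ge0$. By (11), each $I\in\mathcal N\cap\mathcal L_i$ has $o_q(g,I)^2\ge c2^iD/n$. Thus (6) and the definition of $D$ give

$$|\mathcal N\cap\mathcal L_i\cap\mathcal D_j|\le CB_j\Big(\frac n{2^iD}\Big)^{l/2}\le CB_j2^{-i}\frac DV.\tag{14}$$

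*a) Case $V=\log n$:* Members of $\mathcal N$ have mass at least $c/n$. Each therefore lies at most $C\log n$ generations below some $W_j$ with $u_j\ge-C\log n$. If $J$ is the largest such $j$, then (7) and $B_j\le C$ give $\sum_{j\le J+C\log n}B_j\le C\log n$. Summing (14) over $i$ and $j$ proves $|\mathcal N|\le CD$.

*b) Case $V=T$:* Divide $\mathcal L_i$ according to length.

- At most $2^{1-i}D$ dyadic intervals are longer than $2^i/D$.
- The members of length at most $2^{-i-2iqT}/D$ cover a set of measure at most $C2^{-2iqT}$. By (9), its probability is at most $C4^{-i}$, so there are at most $C2^{-i}D$ of them.
- The other members occupy at most $C(1+i)T$ generations. By (14), at most $C(1+i)2^{-i}D$ of them belong to $\mathcal N$.

Summing over $i\ge0$ again gives $|\mathcal N|\le CD$. ∎

### C. Proof of Theorem 2.1: Lower Bounds

Let $s_0$ be a positive density, and let $I_\nu$ be disjoint intervals, called cells, with masses $p_\nu$. Let $H_\nu$ be the distribution function of $s_0$ conditioned on $I_\nu$. We use the densities

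$$s_\omega=s_0\Big(1+\sum_\nu\omega_\nu\beta_\nu\sin(2\pi H_\nu)\Big),\qquad\omega_\nu=\pm1,\quad0<\beta_\nu\le\tfrac12,\tag{15}$$

and write $\chi=\log(s_\omega/s_0)$. If $s_0$ varies by a bounded factor on $I_\nu$, then $|\chi|\le2\beta_\nu$ and $|\chi'|\le C\beta_\nu/|I_\nu|$ there. By Lemma 4.1 in Appendix IV, the minimax risk over this family is at least $c\sum p_\nu\beta_\nu^2$, provided that $np_\nu\beta_\nu^2\le1/4$ for all $\nu$. Below, $a>0$ denotes a sufficiently small constant.

*1) The first term of (3):* For an integer $J\ge1$, take

$$s_0(x)\propto(x+2^{-J})^{-\gamma'},\qquad\gamma'=\gamma\big(1-1/(2J)\big).\tag{16}$$

Write $Q_f(\delta)=\delta^{-1}\int_0^{1-\delta}|f(x+\delta)-f(x)|^l\,dx$, so that $|f|_{1/l,l}^l=\sup_\delta Q_f(\delta)$. Then

$$Q_{\log s_0}(\delta)\le\gamma'^{\,l}\int_{2^{-J}/\delta}^\infty\lambda^l.$$

Its $l$th root is at most $\gamma R_l-c/J$ for all $\delta$, and at most $\gamma R_l-c$ for $\delta\le2^{-J}$. Since $2^{-J/l}\le C/J$, Minkowski's inequality provides $c_0>0$ such that

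$$Q_\chi(\delta)\le c_0\min(1,4^{-J}/\delta)\ \text{ for all }\delta\quad\Longrightarrow\quad s_\omega\in\mathcal S_\gamma.\tag{17}$$

If $\chi_d$ is the part of $\chi$ carried by cells of a common length $d$, the bounds on $\chi$ and $\chi'$ give

$$Q_{\chi_d}(\delta)\le C\min\big(d/\delta,(\delta/d)^{l-1}\big)\sum_{|I_\nu|=d}\beta_\nu^l.\tag{18}$$

As the minimax risk is nonincreasing in $n$, we may suppose $n\ge32$. Choose

$$J=\big\lfloor T\wedge\tfrac15\log_2n\big\rfloor,\qquad N=\big\lceil(n/J)^{l/(l+2)}\big\rceil\ge4^J.$$

Divide each of $W_1,\dots,W_J$ into $N$ equal cells, with $\beta_\nu=aN^{-1/l}$. The cell lengths form a geometric sequence bounded by $4^{-J}$. Summing the $l$th roots of (18) therefore verifies (17).

Since $1-\gamma'\le3/(2J)$, we have $p_\nu\asymp1/(JN)$. Hence $np_\nu\beta_\nu^2\le Ca^2\le1/4$, and

$$\mathcal R_n(\mathcal S_\gamma)\ge cN^{-2/l}\ge c\big((T\wedge\log n)/n\big)^{2/(l+2)}.$$

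*2) The second term of (3):* For $\gamma<1/2$, it is dominated by the first. Let $1/2\le\gamma\le1$, and change variables by

$$y=\log\big(1+\tfrac12\log(1/x)\big)\in[0,\infty).$$

A density $\sigma(y)$ corresponds to $s(x)=\sigma(y)/(2xe^y)$, and Hellinger distances are preserved. Suppose that

$$(\log\sigma)'(y)=-2(1-\gamma)e^y+z(y),\qquad|z|\le1.\tag{19}$$

Then

$$-x(\log s)'(x)=\gamma-\tfrac12e^{-y}\big(1-z(y)\big)\in[-\gamma,\gamma].$$

Thus $|\log s(x+\delta)-\log s(x)|\le\gamma\lambda(x/\delta)$, and $s\in\mathcal S_\gamma$ by (2).

For $\gamma<1$, take $\sigma_0\propto\exp(-2e^y/T)$, which is of order $1/\log T$ on $[0,\log T]$. Divide this interval into

$$N=\big\lceil\max\{\log T,(n\log^2T)^{1/3}\}\big\rceil$$

equal cells. Apply (15) in the variable $y$, with $\beta_\nu=a(\log T)/N$. Condition (19) holds, $p_\nu\asymp1/N$, and $np_\nu\beta_\nu^2\le1/4$. Therefore

$$\mathcal R_n(\mathcal S_\gamma)\ge c\min\big\{1,\big((\log T)/n\big)^{2/3}\big\}.$$

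This completes part 1. Letting $T\to\infty$ at fixed $n$ proves the first assertion of part 2.

*3) Arbitrarily slow convergence:* Choose integers $2\le n_1<n_2<\cdots$ with $\eta_{n_i}\le4^{-i}$, and put

$$\sigma_0(y)=\sum_{i\ge1}2^{-i}n_i^{-1}e^{-y/n_i}.$$

Then $|(\log\sigma_0)'|\le1/2$. With cells $[\nu,\nu+1)$, $\nu\ge0$, and $\beta_\nu=a$, all the perturbed densities satisfy (19) for $\gamma=1$.

Since $\sigma_0$ decreases, $p_\nu\le1/n_i$ for $\nu\ge n_i$. Also $\sum_{\nu\ge n_i}p_\nu\ge2^{-i}/e$. With the notation of Lemma 4.1 at sample size $n_i$, define

$$Z_i(\omega)=\frac{\sum_{\nu\ge n_i}p_\nu\,\mathbf P_\omega(\hat\omega_\nu\ne\omega_\nu)}{\sum_{\nu\ge n_i}p_\nu}\in[0,1].$$

Its mean over independent uniform signs is at least $1/4$. By the reverse Fatou lemma, some $\omega$ has $\limsup_iZ_i(\omega)\ge1/4$. For this $\omega$, the risk at $n_i$ is at least $c2^{-i}\ge c2^i\eta_{n_i}$ for infinitely many $i$. This proves part 2.

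*4) The case $\alpha<1/l$:* Fix $0<b<1$ with $R_lb^{1/l-\alpha}\le R$. Take the family $s_\omega$ from step 2, with $\log T\ge n$. Its members have a common value $s_\omega(1)\le C/\log T$, which is at most $b$ for $T$ large. Define the densities

$$\check s_\omega(x)=\frac{s_\omega(\min(x/b,1))}{b+(1-b)s_\omega(1)}.$$

Since $|x(\log s_\omega)'(x)|\le1$,

$$\int_0^{1-\delta}|\log\check s_\omega(x+\delta)-\log\check s_\omega(x)|^l\,dx\le A(\delta\wedge b).$$

Hence $\check s_\omega\in\mathcal S(\alpha,R)$. This family again has the form (15), with every $p_\nu$ multiplied by a factor in $[1/2,1]$. Its minimax risk is therefore at least $c$. ∎

### D. Proof of Theorem 2.2

Constants may now also depend on $\gamma$, $r$ and $c_{\rm pen}$.

*1) Upper bound:* Consider the partition $\mathcal D_i$, $i\ge2$, with uniform $\pi_I$. By (12), its two end cells contribute $O(2^{-i(1-\gamma)})$ to $\sum K_I$.

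Define $\varrho\in(1,\infty]$ by $1/\varrho=1-2/l$. By (11), Proposition 3.1 a) and Hölder's inequality, the inner cells contribute at most $C$ times the $\ell_\varrho$ norm of their masses. Within $W_j$, bound this norm by the $\ell_{\varrho\wedge p}$ norm. By (5) and (8), it is at most

$$C2^{-j(1-\gamma)}2^{-(i-j)b},\qquad b=\min(2/l,\,1-1/p).$$

Now take the $\ell_\varrho$ norm over $1\le j<i$, and use $1-1/p>1-\gamma$. In the three cases of (4), $\sum K_I$ is respectively

$$O(2^{-2i/l}),\qquad O(i^{1-2/l}2^{-2i/l}),\qquad O(2^{-i(1-\gamma)}).$$

Lemma 3.1 with $2^i\asymp nv_n$ gives the result.

*2) Reduction of the lower bound:* For $\gamma<1-2/l$, the bound follows from Theorem 2.1. In the other cases, put $D_0=nv_n$. We shall find $s\in\mathcal S_\gamma$ with $s\ge c$ such that

$$h^2(s,t)\ge cv_n\tag{20}$$

for every density $t$ whose logarithm is piecewise polynomial of degree at most $r$ on a regular partition with $D\le D_0$ pieces. This includes the default estimator $1$.

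To see that this suffices, consider a maximum-likelihood estimator with $D>D_0$ pieces. It satisfies $\int_I\hat s_{\mathfrak m}=P_n(I)>0$ on each piece. Hence $D\le n$, and comparison of Hellinger and total variation distances gives

$$h^2(s,\hat s_{\mathfrak m})\ge\Xi_D^2/8,\qquad\Xi_D=\sum_I|P_n(I)-P(I)|.$$

All pieces but at most one have $c/D\le P(I)\le1/2$. A centered binomial variable $Z$ of variance $w\ge c$ satisfies $\mathbf EZ^4\le3w^2+w$, so $\mathbf E|Z|\ge w^{3/2}/(\mathbf EZ^4)^{1/2}\ge c\sqrt w$. Thus $\mathbf E\Xi_D\ge c\sqrt{D/n}$.

Changing one observation changes $\Xi_D$ by at most $2/n$. McDiarmid's inequality [18] then gives $\mathbf P(\Xi_D\le\frac12\mathbf E\Xi_D)\le e^{-cD}$. Summing over $D>D_0$ and using (20), we find that, with probability tending to one, all the $\hat s_{\mathfrak m}$ have loss at least $cv_n$.

*3) Case $\gamma>1-2/l$:* Take $s=(1-\gamma)x^{-\gamma}$, which lies in $\mathcal S_\gamma$ by (2). Rescaling the first piece gives

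$$2h^2(s,t)\ge D^{\gamma-1}\inf_{\deg\Pi\le r}\int_0^1\big(\sqrt s-e^{\Pi/2}\big)^2.$$

The infimum is positive. Otherwise $\log s$ would be an almost everywhere limit of polynomials of degree at most $r$, and hence a polynomial. Since $D_0^{\gamma-1}=v_n$, (20) follows.

*4) Case $\gamma=1-2/l$:* Let $J$ be the least integer with $4^J\ge4(r+2)D_0$, and take $s_0$ from (16). Divide $W_1,\dots,W_J$ into cells of length $4^{-J}$. Define $s$ by (15), with all signs positive and with amplitude

$$\beta_j=a\,(J4^J2^{-j})^{-1/l}$$

on the cells of $W_j$. Then $\sum_\nu\beta_\nu^l=a^l/2$, so (17) and (18) give $s\in\mathcal S_\gamma$. Moreover, $s\ge c$, and $\int_{W_j}s_0\asymp2^{-2j/l}$ for $j\le J$.

On each piece of the regular partition, the derivative of order $r+1$ of $\log(s_0/t)$ does not vanish. This function therefore has at most $r+1$ zeros there. So at most $(r+2)(D2^{-j-1}+2)$ cells of $W_j$ contain a zero or a knot in their interior. For large $n$, this is at most half of its cells.

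On every other cell, $t-s_0$ has constant sign. On the part of the cell where $s-s_0$ has the opposite sign, $|\sqrt s-\sqrt t|\ge|\sqrt s-\sqrt{s_0}|$. The cell thus contributes at least $cp_\nu\beta_j^2$ to $h^2(s,t)$, and

$$h^2(s,t)\ge c\sum_{j=1}^J2^{-2j/l}\beta_j^2\ge cJ^{1-2/l}D_0^{-2/l}\ge cv_n.\qquad∎$$

## APPENDIX I
## A MONOTONICITY FORMULA

Recall that $Q_f(\delta)=\delta^{-1}\int_0^{1-\delta}|f(x+\delta)-f(x)|^l\,dx$. For disjoint intervals $I$ of a common length $d$, Jensen's inequality gives

$$\sum_Io_l(f,I)^l\le\frac1{d^2}\sum_I\iint_{I^2}|f(x)-f(y)|^l\,dx\,dy\le\frac2{d^2}\int_0^d\delta\,Q_f(\delta)\,d\delta.\tag{21}$$

In particular, $\sup Q_f\le A$ implies $o_l(f,I)\le R_l$ for every interval. Comparing means along intervals of doubling length then yields

$$\|f-f_I\|_{l,I'}\le C\big(1+\log(|I|/|I'|)\big),\qquad I'\subset I.\tag{22}$$

Define

$$\kappa(y)=\frac1{Ay}\int_{(y-1)_+}^y\lambda(v)^{l-1}\,dv,\qquad y>0.$$

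By Fubini's theorem and (2), $\kappa$ is a probability density. It satisfies $\kappa(y)\le C\min(y^{-1/2},y^{-2})$.

**Lemma 1.1:** Let $f\in\mathbb L_l(0,1)$ satisfy $\sup Q_f\le A$. Extend $f$ to $[1,\infty)$ by the constant $f_{(0,1)}$, and set

$$g(x)=f(x)+\log x,\qquad F(\delta)=\int_0^\infty\kappa(y)f(\delta y)\,dy.$$

Then $|F(\delta)-f_{(0,\delta)}|\le C$ for $0<\delta\le1$. The function $F$ is locally absolutely continuous and, almost everywhere on $(0,1)$,

$$-\delta F'(\delta)\le\big(Q_f(\delta)/A\big)^{1/l}+C\sqrt\delta,\tag{23}$$

$$-\delta F'(\delta)\le1-c\,Q_g(\delta)+C\sqrt\delta.\tag{24}$$

*Proof:* We may assume $f_{(0,1)}=0$. On $2^k\le y<2^{k+1}$, $k\in\mathbb Z$, we have $2^k\kappa(y)\le C2^{-|k|/2}$. By (22), the mean of $|f(\delta y)-f_{(0,\delta)}|$ there is at most $C(1+|k|)$. Summing over $k$ proves the first claim.

By Fubini's theorem,

$$F(\delta)=\frac1A\int_0^\infty\lambda(v)^{l-1}\int_{\delta v}^{\delta(v+1)}f(x)\frac{dx}x\,dv.$$

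Since $\lambda^{l-1}\in\mathbb L_{l/(l-1)}$ and $f\in\mathbb L_l(0,\infty)$, a second application shows that $F$ is locally absolutely continuous, with

$$-\delta F'(\delta)=\frac1A\int_0^\infty\lambda(v)^{l-1}w(v)\,dv,\qquad w(v)=f(\delta v)-f(\delta v+\delta).$$

The integrand vanishes for $v>1/\delta$. By Hölder's inequality and (22), the range $1/\delta-1<v<1/\delta$ contributes at most $C\delta^{l-1}\log(e/\delta)\le C\sqrt\delta$.

On the remaining range $0<v<1/\delta-1$,

$$\int|w|^l=Q_f(\delta),\qquad\int|w-\lambda|^l=Q_g(\delta).$$

Hölder's inequality gives (23). Because $l\ge2$, uniform convexity of $|\cdot|^l$ gives

$$l\lambda^{l-1}w\le|w|^l+(l-1)\lambda^l-c|w-\lambda|^l.$$

Integrating and using $Q_f\le A$ proves (24). ∎

## APPENDIX II
## PROOF OF PROPOSITION 3.1

*1) Oscillations:* For dyadic $I$, put $a_I=|f_{I'}-f_I|$, where $I'$ is either half of $I$. Then $a_I\le o_l(f,I)$. By Lebesgue's differentiation theorem, almost everywhere on $I$,

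$$|f-f_I|\le\sum_{I'\subset I,\ I'\text{ dyadic}}a_{I'}\mathbf 1_{I'}.$$

For $I\in\mathcal D_j$, the terms from $\mathcal D_{j+k}$ have $\|\cdot\|_{q,I}$ norm $2^{-k/q}(\sum a_{I'}^q)^{1/q}\le2^{-k/q}(\sum a_{I'}^l)^{1/l}$. Minkowski's and Jensen's inequalities therefore give, for any $f\in\mathbb L_l$,

$$\sum_{I\in\mathcal D_j}o_q(f,I)^l\le C\sum_{k\ge0}2^{-k/q}\sum_{I'\in\mathcal D_{j+k}}o_l(f,I')^l.\tag{25}$$

Together with (21), this proves the first assertion of a).

*2) Growth at an interior point:* The two sides of an interior point must share the seminorm, which improves the constant in (23). Let $I$ be inner, let $I'\subset I$ be dyadic, and fix $x_0\in I'$. The functions $f_\pm(x)=f(x_0\pm|I|x)$ are defined on $(0,1)$, and

$$Q_{f_+}(\delta)+Q_{f_-}(\delta)\le Q_f(|I|\delta)\le\gamma^lA.$$

Let $F_\pm$ be the associated functions in Lemma 1.1. By (23) and concavity,

$$-\delta(F_++F_-)'(\delta)\le2^{1-1/l}\gamma+C\sqrt\delta.$$

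By the lemma and (22), $F_\pm(1)$ is within $C$ of $f_I$, and $F_\pm(|I'|/|I|)$ is within $C$ of $f_{I'}$. Integration gives

$$f_{I'}-f_I\le2^{-1/l}\gamma\log(|I|/|I'|)+C.\tag{26}$$

*3) Exponential integrability:* Put $b=1/(4ep)$. Mark $I$ and every dyadic $J\subset I$ with $a_J>b$. By (21), each generation contains at most $1+Ab^{-l}$ marked intervals. Their total length is finite, so almost every $x\in I$ lies in a smallest marked interval $J$. At such a point,

$$f(x)-f_J\le R_l+S_J(x),\qquad S_J=\sum_{I'\subset J,\ a_{I'}\le b}a_{I'}\mathbf 1_{I'}.$$

For every integer $N\ge l$, summing by generations gives

$$\|S_J\|_{N,J}\le\sum_{k\ge0}(2^{-k}b^{N-l}A)^{1/N}\le2Nb\,(Ab^{-l})^{1/N}.$$

Since $2epb=1/2$, expansion of the exponential shows that $\int_Je^{pS_J}\le C|J|$. With (26) and $p\gamma2^{-1/l}=2^{-1/(2l)}<1$, we conclude that

$$\frac1{|I|}\int_Ie^{p(f-f_I)}\le C\sum_{J\text{ marked}}\Big(\frac{|J|}{|I|}\Big)^{1-2^{-1/(2l)}}\le C.$$

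This completes a), and hence also proves (8).

*4) The sequence $u_j$:* Extend $f$ and $g$ as in Lemma 1.1, and set

$$G(\delta)=\int_0^\infty\kappa(y)g(\delta y)\,dy+C_1\sqrt\delta.$$

The integral equals $F(\delta)+\log\delta$ plus a constant depending only on $l$. For $C_1$ large enough, (23) and (24) give

$$\delta G'(\delta)\ge\max\{1/T,\ c\,Q_g(\delta)\}.$$

For $j\ge0$, put $u_j=G(2^{-j})$ and $d_j=u_j-u_{j+1}$. Then

$$d_j\ge\frac{\log2}T,\qquad d_j\ge c\int_{W_j}Q_g(\delta)\frac{d\delta}\delta.\tag{27}$$

Lemma 1.1 and (22) show that $|u_j-f_{W_j}+j\log2|\le C$ and $d_j\le C$. With (8), this proves (5).

*5) The sequence $B_j$:* Define

$$B_j=2^{-j/q}+\sum_{k\ge0}2^{-|k-j|/q}d_k.$$

Since $0\le d_k\le C$, we have $B_j\le C$, and summation gives (7). Also $B_i\le2^{|i-j|/q}B_j$.

By (21) and (27),

$$\sum_{I\in\mathcal D_i}o_l(g,I)^l\le C\sum_{k\ge i}4^{i-k}d_k.$$

Applying (25) to $g$ proves the first inequality in (6), for all $j\ge0$.

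Both $W_i$ and $W_{i+1}$ lie in $[0,2^{-i})\in\mathcal D_i$, so $|g_{W_i}-g_{W_{i+1}}|\le CB_i^{1/l}$. Hence, for $j\ge1$ and $k\ge0$,

$$\|g-g_{W_j}\|_{1,W_k}\le C(1+|k-j|)\,2^{|k-j|/(ql)}B_j^{1/l}.$$

In the integral defining $G(2^{-j})-g_{W_j}$, the interval $W_k$ contributes at most $C2^{-|k-j|/2}$ times this quantity. On $x>1$ we have $|g(x)-g_{W_j}|\le Cj+\log x$, and this range contributes at most $Cj2^{-j}$. Since $B_j\ge2^{-j/q}$, it follows that $|u_j-g_{W_j}|\le CB_j^{1/l}$.

Finally, $o_q(g,W_j)^l\le CB_{j+1}\le CB_j$. This proves the second inequality in (6). ∎

## APPENDIX III
## A RISK BOUND FOR THE PENALIZED ESTIMATOR

The following bound is of a standard type. Its proof follows the scheme of [1], with an inequality of Agrawal [19] in place of the boundedness assumption.

**Lemma 3.1:** In the setting of Section II-B, suppose that $L>0$, $\sum_me^{-L|m|}\le\Sigma$, and

$$c_{\rm pen}>2L+H,\qquad H=\big(L-\log(1-\tau)\big)/\tau,$$

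for some $0<\tau<1$. Then, for every positive density $s$,

$$\mathbf E_s[h^2(s,\hat s_{\hat m})]\le C\min_m\Big\{\sum_{I\in m}K_I+\frac{|m|}n\Big\},$$

where $C$ depends only on $c_{\rm pen}$, $L$, $\tau$ and $\Sigma$.

A binary tree yields at most $4^D$ partitions with $D$ cells, so $L=3/2$ and $\tau=1/2$ allow $c_{\rm pen}=8$. For regular partitions, taking $\tau$ and then $L$ small allows any $c_{\rm pen}>1$.

*Proof:* Put $\bar s_m=\sum_IP(I)\pi_I$ and

$$Z_m=nP_n\log(\hat s_m/\bar s_m)=nK(\hat s_m,\bar s_m),\qquad Y_m=nP_n\log(\bar s_m/s).$$

Here $Z_m/n$ is the relative entropy of the empirical cell frequencies with respect to the true ones. By [19, Theorem I.3], $\mathbf Ee^{\tau Z_m}\le(1-\tau)^{-(|m|-1)}$. Independence gives $\mathbf Ee^{Y_m/2}\le e^{-nh^2(s,\bar s_m)}$. Thus, for $z>0$, with probability at least $1-2\Sigma e^{-z}$, all $m$ satisfy

$$Z_m\le H|m|+z/\tau,\qquad Y_m\le-2nh^2(s,\bar s_m)+2L|m|+2z.$$

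Write $c_{\rm pen}=2L+(1+a)H$ with $a>0$. For each fixed $m$, the definition of $\hat m$ gives

$$Z_{\hat m}+Y_{\hat m}-c_{\rm pen}|\hat m|\ge Y_m-c_{\rm pen}|m|.$$

On the event above, therefore,

$$aZ_{\hat m}+2nh^2(s,\bar s_{\hat m})\le-Y_m+c_{\rm pen}|m|+Cz.$$

By $K\ge2h^2$ and the triangle inequality, the left side is at least $(a\wedge1)\,nh^2(s,\hat s_{\hat m})$. Integrate over $z$ and use $\mathbf E[-Y_m]=n\sum_{I\in m}K_I$. ∎

## APPENDIX IV
## A FORM OF ASSOUAD'S LEMMA

**Lemma 4.1:** Consider (15), with finitely or countably many cells. For every estimator $\hat s$, there are estimated signs $\hat\omega_\nu$ such that

$$\mathbf E_\omega[h^2(s_\omega,\hat s)]\ge\frac1{16}\sum_\nu p_\nu\beta_\nu^2\,\mathbf P_\omega(\hat\omega_\nu\ne\omega_\nu)\qquad\text{for all }\omega.$$

If $np_\nu\beta_\nu^2\le1/4$, the mean of $\mathbf P_\omega(\hat\omega_\nu\ne\omega_\nu)$ over independent uniform signs is at least $1/4$.

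*Proof:* Let $s_+$ and $s_-$ be the two possible restrictions of $s_\omega$ to $I_\nu$. Since $\int_{I_\nu}s_0\sin^2(2\pi H_\nu)=p_\nu/2$,

$$\tfrac12p_\nu\beta_\nu^2\le\int_{I_\nu}(\sqrt{s_+}-\sqrt{s_-})^2\le p_\nu\beta_\nu^2.$$

Let $\hat\omega_\nu$ indicate which of $\sqrt{s_\pm}$ is closer to $\sqrt{\hat s}$ in $\mathbb L_2(I_\nu)$. The triangle inequality gives the first claim.

If $np_\nu\beta_\nu^2\le1/4$, two laws of the sample that differ only in $\omega_\nu$ have squared Hellinger distance at most $1/8$. Their total variation distance is then at most $1/2$, so the two error probabilities sum to at least $1/2$. ∎
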